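# WHAT GETS LEARNED AND WHAT GETS LEFT OUT: LEARNING-VELOCITY CURRICULA COLLAPSE TO AT MOST THREE SCENARIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-velocity curricula reward a scenario whenever its loss changes, in either direction. However, the curriculum causes these changes itself, so a regret bound does not determine what it eventually teaches. We answer this question for Exp3 with the absolute least-squares slope reward, coupled to small-step gradient descent on strongly convex losses with nearly shared curvature. To leading order, the curriculum ascends the Frobenius norm of the covariance of the scenario gradients. We prove that every local maximizer of this objective uses at most **three** scenarios, in every dimension and for every library size. For almost every library, the stochastic algorithm spends all but an expected $O(K^{3/4})$ of its $K$ episodes on a single set of at most three scenarios. This holds for every window under Gaussian evaluation noise, and for long windows under exact evaluation. Three is best possible, and the resulting policy can be worse than the untrained one.

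## 1 INTRODUCTION

Adaptive curricula aim to spend a training budget where it helps most. COACH (Anonymous, 2027) does so for interactive imitation learning. It fits a line to each scenario's recent losses and passes the magnitude of the slope to Exp3. The absolute value is meant to protect coverage, since a scenario that is being forgotten earns reward and returns to training.

This design contains a feedback loop. When scenarios conflict, training on one raises the loss of another, and the bandit is paid for both movements. The analysis of COACH measures regret on the rewards that actually occur, which leaves two questions open: ***What*** *does the curriculum optimize once it generates its own rewards? And* ***how many*** *scenarios does it keep teaching?*

One might expect a return to uniform sampling as the learning curves flatten, or a number of surviving scenarios that grows with the model dimension. In the setting studied here, neither happens. Our main contributions are:

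- We identify the implicit objective of the curriculum as the Frobenius norm of the gradient covariance.
- We show that every local maximizer of this objective has at most three atoms, and that three is attained.
- We prove that Exp3 itself, under the tuning in COACH's regret analysis, localizes on at most three scenarios. The proof covers importance weighting, overlapping windows and lazy caches.
- For arbitrary smooth losses, we bound the effective rank of the gradients at any stable mixture of the mean dynamics.

## 2 Related Work

**Learning-Progress Curricula.** Absolute progress signals were developed by Matiisen et al. (2019), Portelas et al. (2020) and Kanitscheider et al. (2021). In the idealized account of Matiisen et al., sampling eventually becomes uniform again. Blad et al. (2026) observe oscillating allocations for an absolute loss-difference signal. The closest calculation is due to Graves et al. (2017), who show that one-step prediction gain is biased by within-task gradient variance and that an independent evaluation sample removes the bias. Our effect comes from variation between tasks and survives exact evaluation. Recent analyses of bandit curricula (Gu et al., 2026; Anonymous, 2027) bound regret, whereas we determine the limiting allocation.

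**Extremal Covariances.** Maximizing the trace of a covariance matrix in $\mathbb R^d$ can require $d+1$ atoms (Lim & McCann, 2020). Pronzato et al. (2014) study related generalized variances. We know of no earlier dimension-free support bound for local maximizers of the Frobenius norm.

**Reinforced Processes.** Benaïm et al. (2012) prove that strongly reinforced walks on complete graphs localize, with a support size controlled by the reinforcement exponent. We follow their general plan: find a Lyapunov function, correct for Markov noise, and exclude unstable equilibria. The correction is classical (Benveniste et al., 1990). The exclusion principle goes back to Pemantle (1990); see Fort & Pagès (1999) and Attali (2026) for constant steps. We prove the finite-horizon estimates that we need.

## 3 Problem Formulation

**Scenario Library.** There are $N\ge2$ scenarios, with $C^2$ losses on $\mathbb R^d$ given by

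$$L_z(\theta)=A(\theta)-\langle b_z,\theta\rangle+A_z(\theta).\tag{1}$$

We assume $\mu I\preceq\nabla^2A\preceq\mu'I$ with $\mu>0$, and $|\nabla A_z|,\|\nabla^2A_z\|\le\varepsilon$. Only the values on a fixed ball containing the iterates matter. Examples are the ridge-regularized imitation losses of linear or log-linear policies, when scenarios have nearly the same state distribution but different expert actions. We call $b=(b_1,\dots,b_N)$ the library.

**Learner and Reward.** In episode $k$ the curriculum selects $z_k$, and the learner takes the step $\theta_{k+1}=\theta_k-h\nabla L_{z_k}(\theta_k)$. Set $\theta_k=\theta_1$ for $k\le1$. With window $\tau\ge2$, $\bar t=(\tau-1)/2$ and a fixed normalizer $\nu_{\max}>0$, define

$$\nu_{k,z}=\frac{\sum_{t=0}^{\tau-1}(t-\bar t)\,[L_z(\theta_{k-t})+\sigma\xi_{k-t,z}]}{\sum_{t=0}^{\tau-1}(t-\bar t)^2},\qquad r_{k,z}=\min\Big\{1,\frac{|\nu_{k,z}|}{\nu_{\max}}\Big\}.\tag{2}$$

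The $\xi_{k,z}$ are independent standard Gaussians, and $\sigma=0$ means exact evaluation.

**Lazy Feedback.** Before each selection, a refresh set $S_k$ is drawn independently from a fixed law that includes every scenario with positive probability. For $z\in S_k$, the cached reward $\hat r_{k,z}\in[0,1]$ is set to $r_{k,z}$. The other entries are retained. Full re-evaluation is a special case.

**Curriculum Bandit.** Exp3 (Auer et al., 2002) maintains normalized weights $q_k$, with $q_1$ uniform. It draws $z_k$ from $p_k=(1-\gamma)q_k+\gamma/N$, multiplies that scenario's weight by $\exp(\eta\hat r_{k,z_k}/p_{k,z_k})$, and renormalizes. We use the tuning of COACH's Lemma A.5 for large $K$:

$$\gamma=\sqrt{N\log N/K}\le\tfrac12,\qquad \eta=\gamma/N.\tag{3}$$

## 4 Methodology

We first compute the reward produced by a fixed mixture of scenarios. We then classify the stable mixtures and return to the stochastic algorithm. Proofs are in Appendix A.

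### 4.1 Effective Reward: Gradient Conflict

For $p$ in the probability simplex $\mathcal P$, put

$$\bar b=\sum_zp_zb_z,\qquad g_z=\bar b-b_z,\qquad \Sigma=\sum_zp_zg_zg_z^\top,$$

$$R_z(p)=g_z^\top\Sigma g_z,\qquad \Phi(p)=\tfrac12\|\Sigma\|_F^2.\tag{4}$$

When $\varepsilon=0$, $g_z$ is the gradient of $L_z$ at the minimizer of the mixture loss. A step on a random scenario $Z\sim p$ then changes $L_z$ by about $-h\langle g_z,g_Z\rangle$. This change has mean zero and variance $h^2R_z$, and the absolute value turns that variance into reward.

Lemma A.4 makes this precise. After normalization, the mean reward approaches $R_z$ under noisy evaluation and $\sqrt{R_z}$ under exact evaluation with a long window. Since $R$ is the gradient of $\Phi$ along the simplex, the curriculum ascends $\Phi$ in both cases.

### 4.2 Stable Curricula

Raising a scenario's weight has two opposing effects. It adds variance along that scenario's gradient, which raises its reward. It also moves the learner toward that scenario, which lowers its reward. The second effect can stabilize only very small mixtures.

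**Theorem 1 (Three atoms).** *For any distinct $b_1,\dots,b_N\in\mathbb R^d$, every local maximizer of $\Phi$ on $\mathcal P$ has at most three nonzero coordinates.*

### 4.3 The Closed Loop

**Theorem 2 (Curriculum collapse).** *Fix $N,d,A,\theta_1,\nu_{\max}$ and the refresh law. For Lebesgue-almost every library $b$ there is a $\tau_0$ with the following property. Suppose that either*

- *(N) $\sigma>0$ and $\tau\ge2$, or*
- *(E) $\sigma=0$ and $\tau\ge\tau_0$.*

*Then for all sufficiently small fixed $h>0$ and $\varepsilon\ge0$ there is a constant $C$ such that, for every large $K$, some random $p^\star\in\mathcal P$ with at most three nonzero coordinates satisfies*

$$\mathbb E\sum_{k=1}^K|p_k-p^\star|\le CK^{3/4},\qquad \mathbb E\,\#\{k\le K:z_k\notin\operatorname{supp}p^\star\}\le CK^{3/4}.\tag{5}$$

*The support of $p^\star$ is that of a strict local maximizer of $\Phi$.*

The step size and the window stay fixed as $K$ grows. Regime (N) includes COACH's window $\tau=5$.

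## 5 Consequences

### 5.1 Sharpness

For an equilateral triangle, the uniform mixture is a nondegenerate local maximizer of $\Phi$. For almost every nearby three-scenario library, Exp3 retains all three scenarios with probability tending to one (Appendix A.6). Three therefore cannot be replaced by two in either theorem.

### 5.2 Comparison with Uniform Sampling

Take $d=N$, $L_z(\theta)=\frac12|\theta-b_z|^2$ and $\theta_1=0$. The excess average loss over the library is $\frac12|\theta-N^{-1}\sum_zb_z|^2$. Summing the learner's updates and using Eq. (5) gives

$$K^{-1}\sum_k\theta_k=\sum_zp^\star_zb_z+o_{\mathbb P}(1).$$

Three atoms force $|p^\star|^2\ge1/3$. Fix $\delta>0$ and take a generic library sufficiently close to the standard basis. By convexity, the time-averaged excess loss is at least

$$\frac16-\frac1{2N}-\delta$$

with probability tending to one. The untrained policy has excess loss at most $1/(2N)+\delta$, and uniform sampling attains $O(h)$. Thus, for $N\ge7$, **the curriculum does worse than not training at all**. Exp3's $O(\sqrt{KN\log N})$ regret bound on the supplied rewards holds throughout.

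### 5.3 Generalization to Arbitrary Losses

Without shared curvature, we can still bound the effective number of conflicting directions. Let the $L_z$ be any $C^2$ functions, and let $\theta(p)$ be a local branch of nondegenerate minimizers of $\sum_zp_zL_z$. Put

$$g_z=\nabla L_z(\theta(p)),\qquad \Sigma=\sum_zp_zg_zg_z^\top,\qquad R_z=g_z^\top(\Sigma+\Omega)g_z.$$

The fixed matrix $\Omega\succeq0$ represents minibatch noise. Let $M_z=\nabla^2L_z\,(\sum_xp_x\nabla^2L_x)^{-1}$, evaluated at $\theta(p)$.

**Proposition 3 (Effective rank).** *Let $p$ be an equilibrium of $\dot p_z=p_z(R_z-\langle p,R\rangle)$ with no eigenvalue of positive real part. If $\|M_z-I\|\le\delta$ on its support, then*

$$\operatorname{tr}\Sigma\le(\sqrt3+4\delta)\|\Sigma\|_F+2(1+\delta)\|\Omega\|.$$

With exact gradients, the effective rank $(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$ is therefore at most $(\sqrt3+4\delta)^2$.

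## 6 Discussion

**Why Rewarding Forgetting Does Not Protect Coverage.** A neglected scenario earns reward only while its loss moves. Once that loss settles at a high value, it can fluctuate less than the losses of two or three scenarios that keep undoing each other. Fresher estimates do not help, since Theorem 2 includes full re-evaluation.

**Limitations and Future Work.** The mechanism requires persistent conflict between scenarios. The thresholds and constants in Theorem 2 depend on the library and are not explicit. Exact evaluation with a short window remains open, and Proposition 3 concerns only the mean dynamics. COACH's experiments use deep networks, Adam, growing datasets, adaptive refreshes and constant exploration. Our theorems make no claim about those experiments.

## 7 Conclusion

We determined what a learning-velocity curriculum eventually teaches when its scenarios nearly share their curvature. It seeks a local maximum of gradient conflict, and every such maximum involves at most three scenarios. Low curriculum regret is therefore compatible with abandoning almost the whole library.

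## REFERENCES

Anonymous. What to learn and who to ask: Adaptive curriculum and expert allocation for interactive imitation learning. ICLR submission, 2027.

J.-G. Attali. Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions. arXiv:2601.09880, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

M. Benaïm, O. Raimond, and B. Schapira. Strongly vertex-reinforced-random-walk on a complete graph. arXiv:1208.6375, 2012.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

S. Blad, M. Längkvist, and A. Loutfi. Gradient-momentum coupling: A parameter-space proxy for learning progress. arXiv:2605.05856, 2026.

J.-C. Fort and G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM Journal on Control and Optimization*, 1999.

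A. Graves, M. Bellemare, J. Menick, R. Munos, and K. Kavukcuoglu. Automated curriculum learning for neural networks. *ICML*, 2017.

Z. Gu et al. Actor-Curator: Co-adaptive curriculum learning via policy-improvement bandits for RL post-training. arXiv:2602.20532, 2026.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

I. Kanitscheider et al. Multi-task curriculum learning in a complex, visual, hard-exploration domain: Minecraft. arXiv:2106.14876, 2021.

T. Lim and R. McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

T. Matiisen, A. Oliver, T. Cohen, and J. Schulman. Teacher–student curriculum learning. *IEEE TNNLS*, 2019.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

R. Portelas, C. Colas, K. Hofmann, and P.-Y. Oudeyer. Teacher algorithms for curriculum learning of deep RL in continuously parameterized environments. *CoRL*, 2020.

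L. Pronzato, H. Wynn, and A. Zhigljavsky. An extended generalised variance, with applications. arXiv:1411.6428, 2014.

## A Theoretical Derivations

### A.1 Scope and Notation

Write $\Pi(p)=\operatorname{diag}(p)-pp^\top$, so that $\langle f,\Pi(p)f'\rangle=\operatorname{Cov}_p(f,f')$. Derivatives on $\mathcal P$ are taken along vectors whose coordinates sum to zero. Constants $c,C>0$ may change between lines and never depend on $K$.

A *rest point* is a non-vertex $p\in\mathcal P$ such that $R_z(p)$ is constant on $\operatorname{supp}p$. That constant equals $\sum_zp_zR_z=2\Phi(p)$.

We take $\varepsilon\le\mu/2$ and $h\le1/(2\mu')$. Each learner update is then a $(1-h\mu/2)$-contraction that moves the origin by $O(h)$. Hence all iterates stay in an invariant ball independent of $h$, $\varepsilon$ and $\tau$.

### A.2 Local Maximizers

*Proof of Theorem 1.* Let $p$ be a local maximizer with at least four atoms. All expectations are under $p$. For $\mathbb Ef=0$, put $B=\mathbb E[fgg^\top]$ and $v=\mathbb E[fg]$. The mixture $p(1+tf)$ has covariance $\Sigma+tB-t^2vv^\top$, so

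$$\Phi(p(1+tf))=\Phi(p)+t\,\mathbb E[fR]+t^2\big(\tfrac12\|B\|_F^2-v^\top\Sigma v\big)-t^3v^\top Bv+\tfrac12t^4|v|^4.\tag{6}$$

Thus $p$ is a rest point, and every mean-zero $f$ satisfies

$$\|B\|_F^2\le2v^\top\Sigma v.\tag{7}$$

*Step 1: the support is a simplex.* If $f\in L^2(p)$ is orthogonal to all affine functions of $g$, then $v=0$, and Eq. (7) gives $B=0$. Hence every product of two affine functions agrees on the support with an affine function. The affine functions therefore form a unital algebra that separates the points of a finite set, so they exhaust $L^2(p)$.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_j$, and put $f_j=\langle u_j,g\rangle/\sqrt{\lambda_j}$. Then $1,f_1,\dots,f_m$ is an orthonormal basis of $L^2(p)$. There are exactly $m+1$ atoms, so $m\ge3$.

*Step 2: a spectral inequality.* Rescale the library so that $\lambda_m=1$. Take $f=f_m$ and $t_{jl}=\mathbb E[ff_jf_l]$. Then Eq. (7) reads $\sum_{j,l}\lambda_j\lambda_lt_{jl}^2\le2$.

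The rest-point condition says that $\sum_j\lambda_j^2f_j^2=\sum_j\lambda_j^2$ on the support. Multiply by $f^2$ and take expectations. Parseval's identity gives $\mathbb E[f^2f_j^2]=\mathbf 1\{j=m\}+\sum_lt_{jl}^2$. Therefore

$$\sum_{j<m}\lambda_j^2=\sum_{j,l}\frac{\lambda_j^2+\lambda_l^2}{2}\,t_{jl}^2\le\frac{\lambda_1+\lambda_1^{-1}}2\sum_{j,l}\lambda_j\lambda_lt_{jl}^2\le\frac{\lambda_1^2+1}{\lambda_1}.\tag{8}$$

The left side is at least $\lambda_1^2+m-2$. Since $\lambda_1\ge1$ and $m\ge3$, this forces $\lambda_1=1$ and $m=3$.

*Step 3: the regular tetrahedron.* Now $\Sigma$ is the identity on the three-dimensional span of the support's gradients, and $|g_z|^2=R_z=3$. Completeness of the basis gives $1/p_z=1+|g_z|^2=4$. Fix an atom $z$ and take $f=4\cdot\mathbf 1_z-1$. Then $v=g_z$ and $B=g_zg_z^\top-\Sigma$, so

$$\|B\|_F^2=6,\qquad v^\top\Sigma v=3,\qquad v^\top Bv=6.$$

Equation (6) becomes $\Phi(p)-6t^3+O(t^4)$. This exceeds $\Phi(p)$ for small $t<0$, a contradiction. □

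**Lemma A.1 (Generic libraries).** *For almost every $b$, the $b_z$ are distinct and there are finitely many rest points. At each one, $\Phi$ has a nonsingular Hessian on the supporting face, and $R_z\notin\{0,2\Phi\}$ for every $z$ outside the support.*

*Proof.* Fix a support $S$ with $|S|\ge2$. On the interior of its face and for distinct $(b_z)_{z\in S}$, consider the map $(p,b)\mapsto(R_z)_{z\in S}$ modulo constants.

At a zero of this map, take $f\neq0$ with $\mathbb E_pf=0$, and vary $\dot p_z=-f_zp_z$ and $\dot b_z=-f_zg_z$. Then $\bar b$ is stationary, $\dot g_z=f_zg_z$ and $\dot\Sigma=\mathbb E_p[fgg^\top]$. Consequently

$$\mathbb E_p[f\dot R]=4\Phi\,\mathbb E_pf^2+\|\dot\Sigma\|_F^2>0.$$

So $f\mapsto\dot R$ modulo constants is injective, hence onto, and zero is a regular value.

The parametric transversality theorem states that a regular value of a smooth map $F(p,b)$ is a regular value of $F(\cdot,b)$ for almost every $b$ (Guillemin & Pollack, 1974). This gives the nonsingular Hessians. The rest points with support $S$ then form a discrete semialgebraic set, which is finite.

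At each of them, $R_z$ for $z\notin S$ is a nonconstant polynomial in $b_z$. It takes either excluded value only on a null set. Fubini's theorem and a union over $S$ complete the proof. □

### A.3 Stationary Rewards

Let the state $s_k$ contain the last $\tau$ iterates, the last $\tau$ noise vectors and the cache. It is updated using $z_k$ and the exogenous input $(\xi_{k+1},S_{k+1})$. Let $P_z$ be the transition operator for scenario $z$, and write $P_v=\sum_zv_zP_z$.

Call a bounded measurable function $f$ of the state *forgetful* if it has the following property. Any two trajectories driven by the same $j$ scenarios and exogenous inputs end with values of $f$ differing by at most $\Gamma_j$. Here $\Gamma_j$ depends only on the exogenous inputs, and $\mathbb E\Gamma_j\le C\kappa^j$ for some $\kappa<1$.

This class is closed under sums, products and each $P_z$. The fresh reward is forgetful by contraction. So is the cache, because every entry is refreshed during the last $j/2$ steps except with exponentially small probability.

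**Lemma A.2 (Poisson equation).** *If $f$ is forgetful, then $P_p^jf(s)$ converges to a $C^2$ function $\bar f(p)$ independent of $s$. There is a bounded function $H_f(p,s)$, uniformly Lipschitz in $p$ and forgetful in $s$, such that*

$$H_f-P_pH_f=f-\bar f(p).\tag{9}$$

*Proof.* Couple the last $j$ inputs. This writes $P_p^{j+1}f(s)-P_p^jf(s)$ as a sum over $(z_0,\dots,z_j)$ of the monomials $p_{z_0}\cdots p_{z_j}$, with coefficients bounded by $C\kappa^j$. Its $C^2(\mathcal P)$ norm is therefore at most $C(j+1)^2\kappa^j$. The limit exists, and forgetfulness makes it independent of $s$.

The series $H_f=\sum_{j\ge0}(P_p^jf-\bar f)$ converges in $C^2$, uniformly in $s$, and solves Eq. (9). It is forgetful because $\sum_i\mathbb E\Gamma_{i+j}\le C\kappa^j$. □

Let $\rho(p)$ be the stationary mean of the cache under i.i.d. sampling from $p$. Cache ages are independent of the reward process, so $\rho(p)$ is also the stationary mean of the fresh reward.

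Fix $z$ and put $n=\tau-1$. Summation by parts writes the noiseless slope as

$$\nu^0=\sum_{j=1}^na_j[L_z(\theta_{k-j})-L_z(\theta_{k-j+1})],\qquad a_j=\frac{6j(\tau-j)}{\tau^3-\tau}.$$

Here $\sum_ja_j=1$ and $\alpha^2:=\sum_ja_j^2\asymp1/n$. Let $Z_j=z_{k-j}$ and $W=\sum_ja_j\langle g_z,g_{Z_j}\rangle$, so that $\mathbb E_pW=0$ and $\mathbb E_pW^2=\alpha^2R_z$. Write $\partial$ for differentiation along some $e_x-e_{x'}$, and $\mathbb E^{j,x}$ for expectation with $Z_j$ set to $x$.

**Lemma A.3 (Small steps).** *Fix $\tau$ and let $(h,\varepsilon)\to0$. The following hold in stationarity, uniformly in $p$.*

*(a) If $\phi_h\to\phi$ locally in $C^1$, then $\mathbb E_p\phi_h(\nu^0/h)\to\mathbb E_p\phi(W)$ in $C^1(\mathcal P)$.*

*(b) Let $\phi$ be Lipschitz, with $|\phi|\le\phi_0$ and $|\phi'|\le\phi_1$ almost everywhere for continuous $\phi_0,\phi_1$. Then, with $C$ independent of $\tau$ and $\phi$,*

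$$|\partial\mathbb E_p\phi(\nu^0/h)|\le2n\max_{j,x}\mathbb E^{j,x}\phi_0(W)+C\,\mathbb E_p\phi_1(W)+o(1).$$

*Proof.* Let $\theta$ be the oldest iterate in the window and put $u=\nabla A(\theta)$. It is independent of $Z=(Z_1,\dots,Z_n)$. Since $\nabla A$ is a $C^1$ diffeomorphism, we may write $\nu^0/h=w_h(u,Z)$. Expressing each loss difference as an integral of the gradient shows that

$$w_h(u,Z)\to w(u,Z)=\Big\langle u-b_z,\;u-\sum_ja_jb_{Z_j}\Big\rangle$$

locally in $C^1$. Moreover $w(\bar b,Z)=W$.

Let $\theta_p=(\nabla A)^{-1}(\bar b)$. One update $\theta\mapsto\theta'$ satisfies

$$\mathbb E[|\theta'-\theta_p|^2\mid\theta]\le(1-h\mu)|\theta-\theta_p|^2+h\varepsilon^2/\mu+Ch^2.$$

In stationarity, this gives $\mathbb E|u-\bar b|^2\le C(h+\varepsilon^2)$.

The derivative of a stationary expectation is the sum, over all past draws, of the expected effect of setting that draw to $x$ rather than $x'$. Put $G_h(p,u)=\mathbb E_Z\phi_h(w_h(u,Z))$. Separating the draws inside and before the window gives

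$$\partial\mathbb E_p\phi_h(\nu^0/h)=\mathbb E\,\partial_pG_h(p,u)+\sum_{i\ge0}\mathbb E[G_h(p,u^{i,x})-G_h(p,u^{i,x'})],\tag{10}$$

where $u^{i,x}$ is $u$ with the $i$th earlier draw set to $x$.

Changing that draw moves $u$ by at most $Ch(1-h\mu/2)^i$. These bounds have a bounded sum, and $u^{i,x}\to\bar b$ in $L^2$ uniformly in $i$. Stationarity also gives $\mathbb Eu=\bar b-\sum_yp_y\mathbb E\nabla A_y(\theta)$. Differentiating this identity yields

$$\sum_i\mathbb E[u^{i,x}-u^{i,x'}]=b_x-b_{x'}+O(\varepsilon).$$

In case (a), $G_h$ converges in $C^1$ to $G=\mathbb E_Z\phi(w)$. By the mean value theorem, Eq. (10) tends to

$$\partial_pG(p,\bar b)+\langle\nabla_uG(p,\bar b),b_x-b_{x'}\rangle=\partial\mathbb E_p\phi(W).$$

The values converge because $u\to\bar b$.

In case (b), bound the two terms of Eq. (10) using $\phi_0$ and $\phi_1$, respectively. The constant is independent of $\tau$ because $|\nabla_uw|$ is bounded independently of $\tau$. □

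**Lemma A.4 (Effective reward).** *There is a positive affine normalization $\tilde\rho$ of $\rho$, common to all $z$ and $p$, with the following properties.*

*(N) If $\sigma>0$, then $\tilde\rho_z\to R_z$ in $C^1(\mathcal P)$ as $(h,\varepsilon)\to0$.*

*(E) If $\sigma=0$, then $\tilde\rho_z\to\sqrt{R_z}$ uniformly on $\mathcal P$, and in $C^1$ on compact subsets of $\{R_z>0\}$. Here we take the upper limit of the error as $(h,\varepsilon)\to0$, and then let $\tau\to\infty$.*

*Proof.* (N) Averaging over the Gaussian slope noise gives $\rho_z=\mathbb E_p\phi(\nu^0)$ for a smooth even $\phi$. If $f$ is the density of that noise, then $\phi''(0)=2(f(0)-f(\nu_{\max}))/\nu_{\max}>0$. Apply Lemma A.3(a) to $\phi_h(w)=(\phi(hw)-\phi(0))/h^2$. The limit is $\frac12\phi''(0)\alpha^2R_z$.

(E) Since $|\nu^0|\le Ch$, clipping is inactive for small $h$. Take $\tilde\rho_z=\sqrt{\pi/2}\,\mathbb E_p|\nu^0/h|/\alpha$. Put $s=n^{-5/4}$ and split $|w|=\phi(w)+\psi(w)$, where $\phi(w)=\mathbb E|w+s\xi|$ for a standard Gaussian $\xi$. Gaussian tail bounds give

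$$|\psi(w)|\le se^{-w^2/2s^2},\qquad|\psi'(w)|\le e^{-w^2/2s^2}.$$

*A characteristic-function bound.* Let $\varphi(t)=\mathbb E_pe^{it\langle g_z,g_{Z_1}\rangle}$. Suppose $R_z\ge c$. Then two values of $\langle g_z,g_{Z_1}\rangle$ have probabilities and separation bounded below. Hence $|\varphi(t)|\le\exp(-c\sin^2(\delta t))$ for some $\delta\in[c,C]$. We also have

$$\sum_{j=1}^n\sin^2\!\big(\vartheta j(\tau-j)/\tau^2\big)\ge cn\min\{\vartheta^2,1\}\qquad(|\vartheta|\le C\sqrt n,\ n\text{ large}).$$

For $|\vartheta|\le1$ this follows from $|\sin x|\ge|x|/2$. For $|\vartheta|\ge1$, the sum is within $O(|\vartheta|)$ of $\tau\int_0^1\sin^2(\vartheta x(1-x))\,dx$. The integral is continuous and positive, and it tends to $1/2$ as $|\vartheta|\to\infty$.

Define

$$M(t)=e^{-s^2t^2/2\alpha^2}\max_j\prod_{l\ne j}|\varphi(ta_l/\alpha)|.$$

Taking $|\vartheta|\asymp|t|/\sqrt n$ gives $M(t)\le Ce^{-c\min\{t^2,n\}}$ for $|t|\le n$. For $|t|>n$, the Gaussian factor gives $M(t)\le e^{-ct^2n^{-3/2}}$. So $M$ is bounded by $Ce^{-ct^2}$ plus a function whose integral tends to zero.

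*The smooth part.* The Fourier formula for the absolute value gives

$$\frac{\mathbb E_p\phi(W)}\alpha=\frac2\pi\int_0^\infty\frac{1-e^{-s^2t^2/2\alpha^2}\operatorname{Re}\prod_j\varphi(ta_j/\alpha)}{t^2}\,dt.$$

Because $\mathbb E_pg=0$ for every $p$, we have $\varphi(t)=1-R_zt^2/2+O(|t|^3)$ in $C^1(\mathcal P)$ near $t=0$. For the same reason, $|\partial\varphi(t)|\le Ct^2$ for all $t$.

For each $t$, the integrand therefore converges in $C^1(\mathcal P)$ to $(1-e^{-R_zt^2/2})/t^2$. It is bounded by $C\min\{1,t^{-2}\}$, and its derivative is bounded by $CM(t)$. Thus $\mathbb E_p\phi(W)/\alpha\to\sqrt{2R_z/\pi}$ in both required senses. Lemma A.3(a) transfers this to $\nu^0/h$.

*The remainder.* Its contribution to $\tilde\rho_z$ is $O(s/\alpha)=o(1)$. Where $R_z\ge c$, Fourier inversion gives

$$\mathbb E^{j,x}e^{-W^2/2s^2}\le(s/\alpha)\int M\le Cs/\alpha.$$

By Lemma A.3(b), its contribution to $\partial\tilde\rho_z$ has upper limit at most $C(ns^2+s)/\alpha^2=O(n^{-1/4})$. □

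### A.4 Mean Dynamics

The mean field of Exp3 is $X(p)=\Pi(p)\rho(p)$. At a zero with support $S$, its Jacobian is block triangular. One block acts on the face of $S$. The remaining, *transversal*, eigenvalues are $\rho_z-\langle p,\rho\rangle$ for $z\notin S$. A zero is a *sink* if all its eigenvalues have negative real part.

**Lemma A.5 (Lyapunov function).** *Let $b$ satisfy Lemma A.1, and let the approximation in Lemma A.4 be sufficiently accurate. There are a smooth function $V$ and a set $\mathcal A=\{V\ge v_0\}$, with $V(q_1)>v_0$, such that:*

1. *The zeros of $X$ in $\mathcal A$ form a finite set $p^1,\dots,p^m$, with $v_0<V(p^1)<\dots<V(p^m)$. None has an eigenvalue on the imaginary axis.*
2. *Each sink among them has the support of a strict local maximizer of $\Phi$, hence at most three atoms.*
3. *On $\mathcal A$ we have $\langle\nabla V,X\rangle\ge cD^2$, where $D(p)=\min_i|p-p^i|$.*

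*Proof.* Scaling $X$ by a positive constant, we may take $X=\Pi\tilde\rho$. In regime (N), put $\rho^0=R$ and $\tilde R=\tilde\rho$. In regime (E), put $\rho^0=\sqrt R$ and $\tilde R=\tilde\rho^2$, coordinatewise.

The non-vertex zeros of $X^0=\Pi\rho^0$ are the rest points. At each one, the face block is a positive multiple of $\Pi\nabla^2\Phi$. Its eigenvalues are real and have the signs of those of the face Hessian. The transversal eigenvalues have the signs of $R_z-2\Phi$. By Lemma A.1 none vanishes, and the sinks are strict local maximizers of $\Phi$.

Choose small disjoint balls around the rest points, on which every $R_z$ is bounded below and the Jacobian of $X^0$ is nearly constant. Choose $\beta>0$ with $\Phi>3\beta$ on these balls and at $q_1$.

Both fields are tangent to every face. By $C^1$ closeness, each ball contains a zero $p^i$ of $X$ with the same support and stability type as its center. It also gives $|X(p)|\ge c|p-p^i|$ on that ball, with $c$ independent of the approximation error. Theorem 1 bounds the supports of the sinks.

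Let $\chi_i$ be disjointly supported smooth cutoffs that equal one on the balls, and set

$$V(p)=\Phi(p)+\sum_i\chi_i(p)\big[\epsilon_i+\langle(\tilde R-R)(p^i),p\rangle\big].$$

The arbitrarily small constants $\epsilon_i$ make the values $V(p^i)$ distinct. The function $V$ is $C^1$-close to $\Phi$. Take $v_0=2\beta$, so that $\mathcal A\subset\{\Phi\ge\beta\}$.

On $\{\Phi\ge\beta\}$ outside the balls, $\langle\nabla\Phi,X^0\rangle=\operatorname{Cov}_p(R,\rho^0)$ is bounded below by compactness. Hence so is $\langle\nabla V,X\rangle$.

Inside the ball around $p^i$, we have $\nabla V=\tilde R+e$ along the simplex, with $|e|\le o(1)|p-p^i|$. Since $\tilde\rho$ is bounded below there,

$$\langle\tilde R,X\rangle=\operatorname{Cov}_p(\tilde R,\tilde\rho)\ge c\operatorname{Var}_p\tilde\rho\ge c|X|^2.$$

Thus $\langle\nabla V,X\rangle\ge(c-o(1))|X|^2\ge c'|p-p^i|^2$. □

### A.5 Fluctuations of Exp3

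Now fix every parameter except $K$, so that $K\asymp\eta^{-2}$. Let $\mathbb E_k$ condition on everything known before $z_k$ is drawn, and let $\Delta$ denote a forward increment. With $H=H_{\hat r}$, define the corrected iterate

$$y_k=q_k+\eta\,\Pi(q_k)H(q_k,s_k).$$

The correction sums to zero and multiplies each coordinate by $1+O(\eta)$. Hence $y_k\in\mathcal P$, and $y_k,q_k,p_k$ are within $O(\eta)$ of one another.

**Lemma A.6 (Corrected increments).** *Uniformly, $|\Delta y_k|\le C\eta$ and $\mathbb E_k\Delta y_k=\eta X(y_k)+O(\eta^2)$.*

*Proof.* Omit the index $k$ and put $t_z=\eta\hat r_z/p_z\le1$. Selecting $z$ gives

$$\Delta q=\frac{q_z(e^{t_z}-1)}{1+q_z(e^{t_z}-1)}(e_z-q)=\big(q_zt_z+O(q_zt_z^2)\big)(e_z-q).\tag{11}$$

Since $q_z\le2p_z$, we get $|\Delta q|\le C\eta$ and $\mathbb E_k\Delta q=\eta\Pi(q)\hat r+O(\eta^2)$. By Eq. (9), the correction has expected increment $\eta\Pi(q)(\rho(q)-\hat r)+O(\eta^2)$. Add the two. □

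**Lemma A.7 (Barriers).** *Starting from any stopping time, each of the following has conditional probability $O(\eta)$ of occurring by episode $K$.*

*(a) Passing from $V(y_k)\ge a'$ to $V(y_k)<a$, where $v_0\le a<a'$ are fixed and $[a,a']$ contains no $V(p^i)$.*

*(b) Leaving a fixed neighborhood of a sink after starting within $\eta^{1/4}$ of it.*

*Proof.* For (a), take $F=(a'-V)_+^4$. For (b), take $F=Q^2$, where $Q$ is a positive definite quadratic Lyapunov function for the Jacobian at the sink.

In both cases $F$ is $C^3$ and $|\nabla F|+\|\nabla^2F\|\le C\sqrt F$. The event requires leaving a set $\{F\le c_0\}$ on which $\langle\nabla F,X\rangle\le-cF$. On this set, Taylor's formula gives

$$\mathbb E_k\Delta F\le-c\eta F+C\eta^2\sqrt F+C\eta^3\le C'\eta^3.$$

Initially $F=O(\eta)$. Optional stopping bounds the probability by $C(\eta+K\eta^3)=O(\eta)$. □

Let $T_0$ be the first time $y_k\notin\mathcal A$, capped at $K+1$. Part (a) gives $\mathbb P(T_0\le K)=O(\eta)$. Before $T_0$ we have $\mathbb E_k\Delta V\ge c\eta D^2-C\eta^2$. Summing gives

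$$\mathbb E\sum_{k<T_0}D(y_k)^2\le C/\eta.\tag{12}$$

Choose small closed balls $B_i$ around the $p^i$, with disjoint ranges of $V$. We shrink them as the next two lemmas require. Call $p^i$ *invadable* if it has a positive transversal eigenvalue.

**Lemma A.8 (Escape within a face).** *If $p^i$ is neither a sink nor invadable, then $\mathbb E\,\#\{k<T_0:y_k\in B_i\}\le C\eta^{-3/2}$.*

*Proof.* Write $p=p^i$, $S=\operatorname{supp}p$ and $x_k=y_k-p$, and let $J$ be the Jacobian at $p$. Choose a nonzero complex linear form $\ell$ with $\ell J=\lambda\ell$ and $\operatorname{Re}\lambda>0$. If $\ell$ vanished on the tangent space of the face, $\lambda$ would be transversal. So there is a real $v$, supported on $S$ and summing to zero, with $\ell v\ne0$.

*Step 1: the noise excites $\ell$.* Let $H=H(p,\cdot)$, and for $z\in S$ put

$$m_z=\hat r_z(e_z-p)+\Pi(p)(P_zH-H),\qquad\zeta=\sum_zv_zm_z.$$

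Near $p$, Eq. (11) gives $\mathbb E_k[\Delta y_k\mid z_k=z]=\eta m_z(s_k)+O(\eta|x_k|+\eta^2)$. The probabilities of these $z$ are bounded below. By Jensen and Cauchy–Schwarz,

$$\omega_k:=\eta^{-2}\mathbb E_k|\ell\Delta y_k|^2\ge c|\ell\zeta(s_k)|^2-C(|x_k|^2+\eta^2).\tag{13}$$

Take the stationary mean, under $p+tv$, of Eq. (9) at $p$. This gives

$$t\,\overline{P_vH}(p+tv)=\rho(p+tv)-\rho(p),$$

so $\overline{P_vH}(p)=\partial_v\rho(p)$. Let $\rho^*\ge0$ be the common value of $\rho_z(p)$ on $S$. Since $Jv=\Pi(p)\partial_v\rho(p)$, we obtain

$$\ell\bar\zeta(p)=(\rho^*+\lambda)\ell v\ne0.$$

The forgetful function $f=|\ell\zeta|^2$ therefore has $\bar f\ge c$ near $p$.

Let $\chi\ge0$ be a smooth cutoff supported in a small such neighborhood and equal to one on $B_i$. By Eq. (9),

$$\mathbb E_k\Delta[\chi(y_k)H_f(y_k,s_k)]=\chi(y_k)(\bar f(y_k)-f(s_k))+O(\eta).$$

Summing this and using Eqs. (12) and (13) gives

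$$\mathbb E\sum_{k<T_0}\chi(y_k)\le C\,\mathbb E\sum_{k<T_0}\chi(y_k)\omega_k+C/\eta.\tag{14}$$

*Step 2: a convex test function.* Put $U(x)=(\eta+|\ell x|^2)^{1/2}$. Its derivatives of order $j=1,2,3$ are $O(\eta^{(1-j)/2})$, and

$$\langle\nabla U,Jx\rangle=\operatorname{Re}\lambda\,\frac{|\ell x|^2}U,\qquad\nabla^2U[w,w]\ge\frac{\eta|\ell w|^2}{U^3}.$$

We have $X(p+x)=Jx+O(|x|^2)$, and $D$ is bounded below wherever $\nabla\chi\neq0$. Taylor's formula therefore gives

$$\mathbb E_k\Delta(\chi U)\ge\chi\Big[\eta\operatorname{Re}\lambda\frac{|\ell x_k|^2}U+\frac{\eta^3\omega_k}{2U^3}\Big]-C\eta D^2-C\eta^2.$$

The bracket is at least $c\eta^{3/2}\omega_k$. When $|\ell x_k|^2\ge\eta$, this follows from the first term and $\omega_k\le C$. Otherwise it follows from the second term.

Since $\chi U$ is bounded, summing and using Eq. (12) yields $\mathbb E\sum_{k<T_0}\chi\omega_k\le C\eta^{-3/2}$. Now apply Eq. (14). □

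**Lemma A.9 (Escape from a face).** *If $p^i$ is invadable, then every stopping time $T\le K+1$ satisfies*

$$\mathbb E\,\#\{k<T:y_k\in B_i\}\le C\,\mathbb E\,\#\{k<T:y_k\notin B_i\}+C/\eta.$$

*Proof.* Let $z$ have a positive transversal eigenvalue. The inequalities $\log(1+u)\le u$ and $e^t-1\le t+t^2$ on $[0,1]$ give

$$\mathbb E_k\Delta\log q_{k,z}\ge\eta\langle e_z-q_k,\hat r_k\rangle-C\eta^2.$$

Put $G_k=\log q_{k,z}+\eta\langle e_z-q_k,H(q_k,s_k)\rangle$. By Eq. (9),

$$\mathbb E_k\Delta G_k\ge\eta\langle e_z-y_k,\rho(y_k)\rangle-C\eta^2.$$

This is at least $c\eta$ in $B_i$ and at least $-C\eta$ elsewhere. Since $G_T-G_1\le\log N+C\eta$, summing proves the claim. □

### A.6 Combined Bound and Its Sharpness

*Proof of Theorem 2.* Take $b$ as in Lemma A.1. Use Lemma A.4 to choose $\tau_0$, and then $h$ and $\varepsilon$, so that Lemma A.5 applies.

Let $T$ be the minimum of $T_0$ and the first time $y_k$ is within $\eta^{1/4}$ of a sink among the $p^i$. Let $n_i$ count the episodes before $T$ spent in $B_i$, and let $n_0$ count the remaining episodes before $T$. We claim that $\mathbb En_i\le C\eta^{-3/2}$ for every $i$.

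Equation (12) proves this for $n_0$. It also proves it for sinks, because $D^2\ge\eta^{1/2}$ in their balls before $T$. Lemma A.8 covers every other zero that is not invadable.

For invadable zeros, use induction on $i$. Let $T_i$ be the first entry into $\bigcup_{j>i}B_j$. By Lemma A.9, the expected time in $B_i$ before $T\wedge T_i$ is at most

$$C\sum_{0\le j<i}\mathbb En_j+C/\eta.$$

A return to $B_i$ after $T_i$ has probability $O(\eta)$ by Lemma A.7(a). It contributes at most $O(K\eta)=O(1/\eta)$. This proves the claim, so $\mathbb ET\le C\eta^{-3/2}$.

Let $p^\star$ be the sink reached at time $T$. If none is reached, use the sink corresponding to a global maximizer of $\Phi$. Lemma A.5 gives the assertions about its support.

By Lemma A.7, outside an event of probability $O(\eta)$ we have $T_0=K+1$ and $|y_k-p^\star|=D(y_k)$ for all $T\le k\le K$. Cauchy–Schwarz and Eq. (12) now give

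$$\mathbb E\sum_{k=1}^K|p_k-p^\star|\le C\Big(\mathbb ET+\sqrt{K/\eta}+K\eta\Big)\le CK^{3/4}.$$

Finally, $p^\star$ is known at time $T$. For $k\ge T$, the conditional probability that $z_k$ lies outside its support is at most $\sqrt N|p_k-p^\star|$. This gives the second bound in Eq. (5). □

**Sharpness.** For the uniform mixture on an equilateral triangle, scale so that $\lambda_1=\lambda_2=1$. Any unit mean-zero $f$ can serve as $f_2$, and the equality in Eq. (8) gives $\sum_{j,l}t_{jl}^2=1$. The quadratic coefficient in Eq. (6) is then $-1/2$, so this mixture is a nondegenerate local maximizer.

Fix a small ball around $q_1$ inside the simplex. For nearby libraries and sufficiently accurate approximations, $V(q_1)$ exceeds the maximum of $V$ on the boundary of this ball. Increments are $O(\eta)$, so Lemma A.7(a) keeps $y_k$ in the ball with probability $1-O(\eta)$. All three scenarios then keep a sampling probability bounded away from zero.

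### A.7 Arbitrary Losses

*Proof of Proposition 3.* Restrict to the supporting face, where the Jacobian is $Jv=\Pi(p)\partial_vR$. The vectors $e_z-p$ are projections of the coordinate vectors onto the tangent space, and $\sum_zp_z(e_z-p)=0$. Hence

$$0\ge\operatorname{tr}J=\sum_z[J(e_z-p)]_z=\sum_zp_z\,\partial_{e_z-p}R_z.$$

Differentiating $\sum_xp_xg_x=0$ gives $\partial_{e_z-p}g_x=-M_xg_z$. Using $\sum_xp_xg_x=0$ again,

$$\begin{aligned}\partial_{e_z-p}R_z={}&|g_z|^4-g_z^\top\Sigma g_z-2g_z^\top(\Sigma+\Omega)M_zg_z\\&-2\sum_xp_x\langle g_x,g_z\rangle\,g_z^\top(M_x-I)g_z.\end{aligned}$$

The last sum is at most $\delta|g_z|^2(g_z^\top\Sigma g_z)^{1/2}$ in absolute value.

Put $F=\|\Sigma\|_F$ and $Q=(\mathbb E_p|g|^4)^{1/2}\ge\operatorname{tr}\Sigma$. We have $\mathbb E_p[g^\top\Sigma g]=F^2$. Averaging over $z$ and applying Cauchy–Schwarz gives

$$Q^2\le3F^2+4\delta FQ+2(1+\delta)\|\Omega\|Q.$$

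Therefore $\operatorname{tr}\Sigma\le Q\le(\sqrt3+4\delta)F+2(1+\delta)\|\Omega\|$. □
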